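\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{float,algorithm,algorithmic,hyperref}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Polylogarithmic Width Suffices for Regression with Deep Neural Networks Trained by Online Stochastic Gradient Descent}
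\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Published guarantees for regression with gradient-trained deep networks require a width that is polynomial in the sample size, however smooth the target. We show that for analytic targets a polylogarithmic width suffices. We consider a fully connected tanh network of any fixed depth and input dimension, with Gaussian hidden weights and a small initial output layer. All layers are trained at the same step size by online stochastic gradient descent (SGD), with decaying regularization toward the initialization. The input distribution on the unit ball is arbitrary, and the regression function is holomorphic with polynomial growth in a tube around the real space. At width $(\log T)^{O(1)}$, the last iterate has excess risk $t^{-1/2}(\log T)^{O(1)}$ at every time $t\le T$. A network of width $M$ therefore keeps learning from a stream for $\exp(M^{\Omega(1)})$ steps. With full-batch gradients on $n$ samples, polylogarithmic width gives the rate $(\log n)^{O(1)}/n$, which is minimax optimal up to logarithms. A power of the logarithm is also necessary. The proof does not linearize the network around its initialization. It shows that the last hidden layer can express the target almost exactly at every parameter in a ball around the initialization, and that SGD can be controlled using this property alone in place of kernel stability.
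\end{abstract}

\section{Introduction}

Small neural networks approximate smooth functions very well. For an analytic function of a fixed number of variables, a power of $\log(1/\varepsilon)$ neurons gives accuracy $\varepsilon$ \cite{mhaskar,deryck}. Whether gradient training can use so few neurons is a separate question. Most guarantees for regression rest on the neural tangent kernel (NTK) \cite{jacot}. They replace the network by its linearization at the initial weights and bound the resulting error by a negative power of the width. This error has to be smaller than the statistical accuracy, which forces the width to be polynomial in the sample size.

The difficulty is most visible for streaming data. Cao, Guo and Shi \cite{cgs} study a version of online SGD in which step $t$ pulls the parameters toward their initial values with weight $1/(t+1)$. The algorithm does not need to know the horizon $T$. For two-layer networks and a source condition of order $r\in(\frac12,1]$, they obtain the last-iterate rate $T^{-2r/(2r+1)}$ when the width satisfies $M\ge T^{3+1/(2r+1)}$. The horizon thus returns through the architecture: a network of width $M$ is covered for fewer than $M^{1/3}$ observations.

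We ask how long a network of given width actually keeps learning under this algorithm. For tanh networks of any fixed depth and analytic targets, we show that it learns at a polynomial rate for a time that is exponential in a power of the width.

\paragraph{Width requirements in regression.}
Nitanda and Suzuki \cite{nitanda} proved optimal rates for averaged SGD on two-layer networks of exponential width. For batch gradient descent, Nguyen and M\"ucke \cite{nguyen} reduced the width to about $n^{2r/(2r+b)}$ for $r\ge\frac12$, where $b$ is the capacity exponent. This is the reciprocal of the excess risk. Braun et al.\ \cite{braun} obtain the rate $n^{-1/2}$ at width about $n^{1/2}$. For deep networks, Xu and Zhu \cite{xu} proved convergence of streaming SGD, and Zhou et al.\ \cite{zhou1,zhou2} recently obtained minimax rates for ReLU and for smooth activations at polynomial width.

The closest predecessor of our setting is Daniely's theorem \cite{daniely}. It states that SGD on a deep network whose output layer starts at zero learns the class associated with the kernel of the last hidden layer. E, Ma and Wu \cite{emw} study two-layer networks with small initial output weights. Both works need a width polynomial in the inverse accuracy. One can also suppress the nonlinearity at any width by multiplying the output by a large factor \cite{chizat}. We use no such factor.

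\paragraph{Polylogarithmic width in classification.}
For separable classification, polylogarithmic width was shown to suffice by Ji and Telgarsky \cite{ji} for two-layer networks, and by Chen et al.\ \cite{chen} for deep ones. In that problem the linearization error need only be small compared with a margin. The squared loss offers no margin. At polylogarithmic width, the standard bound on the linearization error exceeds the accuracy we seek by a power of $T$.

\paragraph{Main contributions.}
\begin{enumerate}
\item \textbf{Online SGD at polylogarithmic width.} For deep tanh networks of width $(\log T)^{O(1)}$, the last iterate attains the rate $t^{-1/2}$ up to logarithms, simultaneously for all $t\le T$ (Theorem~\ref{thm:sgd}). No condition on the spectrum of a kernel or on a density of the inputs is imposed.
\item \textbf{Nearly parametric rates.} With full-batch gradients, the same networks attain the rate $1/n$ up to logarithms (Theorem~\ref{thm:gd}).
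\item \textbf{Necessity.} No training method can achieve a polynomial rate unless the width is at least a power of the logarithm, with an exponent that grows with the dimension (Theorem~\ref{thm:lower}).
\item \textbf{A substitute for kernel stability.} We prove that no perturbation of the hidden weights in a ball of polylogarithmic radius destroys the ability of the last hidden layer to express the target to superpolynomial accuracy (Proposition~\ref{prop:express}).
\end{enumerate}

Section~\ref{sec:prelim} defines the network and the algorithm. Section~\ref{sec:main} states and discusses the results, and Section~\ref{sec:proof} proves them. Section~\ref{sec:app} contains auxiliary lemmas.

\section{Preliminary}\label{sec:prelim}

Let $\X$ be the closed unit ball of $\R^d$, and let $\rho$ be a probability measure on $\X\times\R$ with marginal $\rho_\X$. The regression function is $g_\rho(x)=\E[y\mid x]$. The excess risk of a predictor $g$ under the squared loss is $\|g-g_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2(\rho_\X)$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the supremum over $\X$.

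\subsection{Deep Neural Networks}

A network with $L\ge1$ hidden layers of width $M$, in the usual NTK scaling, is defined by
\[
\varphi^0(x)=x,\qquad f^l=W^l\varphi^{l-1}+c^l,\qquad \varphi^l=\frac{1}{\sqrt M}\tanh(f^l),\qquad g_\Theta=a^\top\varphi^L .
\]
Here $W^1\in\R^{M\times d}$, $W^l\in\R^{M\times M}$ for $2\le l\le L$, and $c^l,a\in\R^M$. The vector $\Theta$ collects all these parameters. The case $L=1$ is a two-layer network.

The initialization $\Theta^{(0)}$ is independent of the data. The entries of the $W^l$ are standard Gaussian. The entries of the $c^l$ have the logistic density $\frac12\operatorname{sech}^2c$, so that $\tanh c$ is uniform on $[-1,1]$. All these entries are independent. The output layer starts at any vector with $\|a^{(0)}\|\le1$, for example at zero.

\subsection{Online Stochastic Gradient Descent}

Fix $0<\eta\le1/20$ and put
\begin{equation}\label{eq:schedule}
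\eta_t=\eta\,(t+1)^{-1/2},\qquad \lambda_t=\eta^{-1}(t+1)^{-1/2}.
\end{equation}
Algorithm~\ref{alg} is the algorithm of \cite{cgs} with the step-size exponent set to $1/2$. Schedules with $\eta_t\lambda_t$ of order $1/t$ were studied for kernel methods by Tarr\`es and Yao \cite{tarres}.

\begin{algorithm}[H]
\caption{Online SGD regularized toward the initialization}\label{alg}
\begin{algorithmic}[1]
\STATE $\Theta^{(1)}\leftarrow\Theta^{(0)}$
\FOR{$t=1,2,\dots$}
\STATE Receive an independent sample $(x_t,y_t)\sim\rho$
\STATE $\Theta^{(t+1)}\leftarrow\Theta^{(t)}-\eta_t\big(g_{\Theta^{(t)}}(x_t)-y_t\big)\nabla_\Theta g_{\Theta^{(t)}}(x_t)-\eta_t\lambda_t\big(\Theta^{(t)}-\Theta^{(0)}\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

In the \emph{full-batch version}, the gradient of the loss at $(x_t,y_t)$ is replaced by its average over a fixed i.i.d.\ sample of size $n$.

\section{Main Results and Discussion}\label{sec:main}

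\begin{assumption}\label{as:bounded}
The labels satisfy $|y|\le1$ almost surely.
\end{assumption}

\begin{assumption}[Analytic target]\label{as:analytic}
There are $0<\tau\le\frac12$, $C_g>0$ and an integer $m\ge0$ such that a version of $g_\rho$ extends holomorphically to the tube $\{z\in\mathbb C^d:\|\operatorname{Im}z\|<\tau\}$, where it satisfies $|g_\rho(z)|\le C_g(1+\|z\|)^m$.
\end{assumption}

Assumption~\ref{as:analytic} does not refer to the network being trained. It holds for polynomials, for bounded band-limited functions, for the functions in the reproducing kernel Hilbert space (RKHS) of a Gaussian kernel, and for every tanh network of any depth and width. It also holds for every function in the RKHS of the tanh NTK of \cite{cgs}. Indeed, such a function is an integral, against integrable coefficients, of the functions $\tanh(b^\top x)$, $\tanh'(b^\top x)$ and $x_i\tanh'(b^\top x)$ over unit vectors $b$.

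In the next two theorems, $q$ and $\ell_0$ are constants that depend only on $d,L,\eta,\tau,m$ and $C_g$. In particular, they do not depend on $\rho_\X$.

\begin{theorem}\label{thm:sgd}
Suppose that Assumptions~\ref{as:bounded} and~\ref{as:analytic} hold. Let $T\in\mathbb N_+$, $\delta\in(0,1)$ and $\ell=\ell_0+\log(MT/\delta)$. If $M\ge\ell^q$, then with probability at least $1-\delta$ over the initialization and the samples, Algorithm~\ref{alg} satisfies
\[
\|g_{\Theta^{(t)}}-g_\rho\|_\rho^2\le\frac{\ell^q}{\sqrt t}\qquad\text{for all }1\le t\le T.
\]
\end{theorem}

\begin{theorem}\label{thm:gd}
Suppose that Assumptions~\ref{as:bounded} and~\ref{as:analytic} hold, and let $\ell=\ell_0+\log(Mn^2/\delta)$. If $M\ge\ell^q$, then with probability at least $1-\delta$ the full-batch version satisfies
\[
\|g_{\Theta^{(t)}}-g_\rho\|_\rho^2\le\frac{\ell^q}{\sqrt t}\qquad\text{for all }1\le t\le n^2/\ell^q.
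\]
\end{theorem}

The condition $M\ge\ell^q$ holds for every $M\ge C\log^q(eT/\delta)$ when $C$ is large enough, where $T=n^2$ in Theorem~\ref{thm:gd}. This gives the following rates.

\begin{corollary}
With probability at least $1-1/T$, online SGD on a network of width $O(\log^qT)$ has excess risk $O(T^{-1/2}\log^qT)$ after $T$ samples. With probability at least $1-1/n$, the full-batch version on a network of width $O(\log^qn)$, stopped at $t=\lfloor n^2/\ell^q\rfloor$, has excess risk $O(n^{-1}\log^{3q/2}n)$.
\end{corollary}

The second rate is minimax optimal up to the logarithm, since estimating a constant already costs order $1/n$. The form of the width requirement cannot be improved either.

\begin{theorem}\label{thm:lower}
Let $\rho_\X$ be uniform on $[-d^{-1/2},d^{-1/2}]^d$ and let $0<\varepsilon<\frac12$. Suppose that every function satisfying Assumption~\ref{as:analytic} with $(\tau,m,C_g)=(\frac12,0,1)$ is within $\varepsilon$ in $\|\cdot\|_\rho$ of some network with $L$ hidden layers of width $M$. Then $M\ge c\log^{d/6}(1/\varepsilon)$, where $c>0$ depends only on $d$ and $L$.
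\end{theorem}

These results compare with \cite{cgs,nguyen,zhou1,zhou2,daniely} as follows.
\begin{itemize}
\item The width drops from a power of the sample size to a power of its logarithm, at every fixed depth. So do the memory and the cost of one online step.
\item The target is described by its smoothness. It need not satisfy a source condition for an operator that depends on $\rho_\X$.
\item The online bound holds with high probability over the samples, at all times up to $T$, and without averaging.
\item The online exponent $1/2$ is the limit of the exponent $2r/(2r+1)$ of \cite{cgs} as $r\downarrow\frac12$. For $r>\frac12$ that paper gives a faster one-pass rate, at polynomial width. We do not obtain that rate in one pass at polylogarithmic width.
\item Our network differs from that of \cite{cgs} in its initialization, and our proof uses the differences. The initial output layer has norm at most $1$ rather than $\sqrt M$, and the weights and biases have densities. The proof also uses the addition formula for tanh.
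\end{itemize}

The exponent $q$ produced by the proof is large and grows with $d$ and $L$. The theorems describe the dependence on the sample size for a fixed dimension and depth, and do not give practical widths. The best exponent, and the case of initial output weights of order one, remain open in this setting.

\section{Proof of Main Results}\label{sec:proof}

\subsection{Error Decomposition}

We index networks by the displacement $w=\Theta-\Theta^{(0)}$, and write $g_w,f^l_w,\varphi^l_w$ and $w_t=\Theta^{(t)}-\Theta^{(0)}$. Set
\[
N=m+d,\quad B_0=\ell^{12N+9},\quad B=2B_0^{2L},\quad R=\ell B,\quad \zeta=e^{-\ell^2},\quad k=\lceil R^2\ell^3\rceil .
\]
Let $\cP$ be the space of polynomials on $\R^d$ of degree at most $(2L+1)k^L$, and let $D=\dim\cP$.

The constants $C,c>0$ depend only on $d,L,\eta,\tau,m,C_g$. We write $\poly$ for a quantity bounded by $\ell^C$. We write $\negl$ for a quantity bounded in absolute value by $e^{C\ell}\zeta$, and call it \emph{negligible}. For functions, this refers to $\|\cdot\|_\infty$. Thus $B,R,k,D$ are $\poly$. Since $M,T\le e^\ell$, a negligible quantity remains negligible after multiplication by a fixed power of $MT\ell$. We take $\ell_0$ large enough for all inequalities below that hold for large $\ell$. We choose $q$ last, so large that each of the finitely many $\poly$ quantities in the proof is at most $M^{1/8}$.

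We shall split the iterate as $w_t=v_t+\chi_t$. The part $\chi_t$ carries the sampling noise, and $v_t$ follows gradient descent on the regularized population risk up to a small forcing term. Since $g_w$ is $2$-Lipschitz in $w$ on the relevant ball,
\begin{equation}\label{eq:decomp}
\|g_{w_t}-g_\rho\|_\rho\le\|g_{v_t}-g_\rho\|_\rho+2\|\chi_t\| .
\end{equation}
We call the two terms the \textbf{descent error} and the \textbf{fluctuation error}. To bound the first, we need the \textbf{approximation error} of the features $\varphi^L_w$ to be negligible for every $\|w\|\le R$. This is the main step.

\subsection{Regularity Near the Initialization}

We have $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$. By Lemma~\ref{lem:facts}(a), we can fix a polynomial $p$ of degree at most $k$ with
\begin{equation}\label{eq:p}
|p-\tanh|\le\zeta\quad\text{on }[-R^2,R^2].
\end{equation}

\begin{proposition}\label{prop:reg}
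Put $\epsilon=M^{-1/4}$. With probability at least $1-\delta/3$, the following statements hold.
\begin{enumerate}
\item[(a)] If $\|w\|,\|w'\|\le M^{1/8}$, then the weight matrices satisfy $\|W^l\|\le4\sqrt M$, and for all $x\in\X$,
\[
\|\nabla g_w(x)\|\le2,\qquad\|\nabla g_w(x)-\nabla g_{w'}(x)\|\le\epsilon\|w-w'\|.
\]
\item[(b)] If $\|w\|\le R$, then each coordinate of $\tanh f^l_w$ is within $\negl$ of a polynomial of degree at most $k^l$. Moreover, $g_w$ and each coordinate of $\nabla g_w$ are within $\negl$ of elements of $\cP$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Each initial matrix has norm at most $3\sqrt M$, except with probability $e^{-M/2}$. This gives $\|W^l\|\le4\sqrt M$ on the ball. Use $\|\varphi^l\|\le1$, the boundedness of $\tanh'$ and $\tanh''$, and the inequality $\|y\odot y'\|\le\|y\|\|y'\|$ for entrywise products. By induction on $l$, the first two derivatives of $f^l_w(x)$ in $w$ have operator norm at most $C$, and those of $\varphi^l_w(x)$ have norm at most $C/\sqrt M$. Hence $\|\nabla g_w\|\le1+C\|a\|/\sqrt M$ and $\|\nabla^2g_w\|\le C(1+\|a\|)/\sqrt M$. Since $\|a\|\le1+M^{1/8}$, the claim follows.

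(b) At initialization, each bias exceeds $\ell$ in modulus with probability at most $2e^{-2\ell}$. For fixed $x$, each coordinate of $W^l\varphi^{l-1}(x)$ is conditionally a centered Gaussian of variance at most $1$. On the event in (a), $f^l_0$ is $C\sqrt M$-Lipschitz in $x$. A union bound over the neurons and over a net of $\X$ with at most $(CM)^d$ points shows that all coordinates of all $f^l_0$ are bounded by $3\ell$ on $\X$. The total failure probability is at most $\delta/3$.

For $\|w\|\le R$, these coordinates are then bounded by $3\ell+CR\le R^2-1$. Replacing $\tanh$ by $p$ one layer at a time proves the claims about $\tanh f^l_w$ and $g_w$. Finally, $\tanh'=1-\tanh^2$. By the chain rule, each coordinate of $\nabla g_w$ is a polynomial of degree at most $2L+1$ in the coordinates of $x$ and of the $\tanh f^l_w$, whose coefficients have total modulus at most $e^{C\ell}$. This proves the last claim.
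\end{proof}

\subsection{Estimation of the Approximation Error}

Let $\cU$ be the set of signed measures on $\X$ of total variation at most $1$. Write $\ip uf=\int f\,du$, coordinatewise if $f$ is vector valued. The next proposition is the dual form of the statement that $g_\rho$ is within $\negl$ of $a^\top\varphi^L_w$ for some $\|a\|\le B$.

\begin{proposition}\label{prop:express}
With probability at least $1-2\delta/3$, the conclusions of Proposition~\ref{prop:reg} hold and
\[
|\ip u{g_\rho}|\le B\,\|\ip u{\varphi^L_w}\|+\negl\qquad\text{for all }u\in\cU\text{ and all }\|w\|\le R.
\]
\end{proposition}

A perturbation changes the features by far more than $\negl$, so continuity cannot prove this. We show instead that each layer has a \emph{core}, containing most of its neurons, on which the perturbation acts as a linear map close to the identity, up to a negligible error. The other neurons may change arbitrarily. They are few enough that a union bound over all their possible values can be paid for by the randomness of the next layer.

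We begin with a single random neuron. Call $(\varphi,Q)$ an \emph{input of level $l$} in either of two cases:
\begin{itemize}
\item $l=1$, $\varphi(x)=x$ and $Q(u)=|\ip u{g_\rho}|$;
\item $2\le l\le L$, $\varphi:\X\to\R^M$ is a polynomial map of degree at most $k^{l-1}$ with $\sup_\X\|\varphi\|\le2$, and $Q(u)=\|\ip u\varphi\|$.
\end{itemize}
A \emph{random neuron} is a pair $\theta=(b,c)$, with $b$ standard Gaussian and $c$ an independent bias distributed as in Section~\ref{sec:prelim}. By Markov's inequality, Lemma~\ref{lem:facts}(b), $\|b^\top\varphi\|_\infty$ is at most twice the maximum of $|b^\top\varphi|$ over a net of $\X$ of mesh $1/(2k^{2L})$. Therefore
\begin{equation}\label{eq:sup}
\Prob\big(\|b^\top\varphi\|_\infty>s\big)\le\poly\cdot e^{-s^2/32}.
\end{equation}

\begin{lemma}\label{lem:small}
For every input $(\varphi,Q)$ and every $u\in\cU$,
\[
\Prob\Big(Q(u)\le B_0\,\big|\ip u{\tanh(b^\top\varphi+c)}\big|+\negl\Big)\ge\frac1{B_0}.
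\]
\end{lemma}

\begin{proof}
Put $s=\tanh c$, which is uniform on $[-1,1]$. Then
\[
\tanh(f+c)=\psi(f,s):=\frac{\tanh f+s}{1+s\tanh f}.
\]

\emph{Level $1$.} Let $F(z)=g_\rho(z)(1+\sum_jz_j^2)^{-N}$. For $\|\operatorname{Im}z\|\le\tau/2$ we have $|F(z)|\le C(1+\|z\|)^{-d-1}$. Shifting the contour in the Fourier transform gives $|\widehat F(\omega)|\le Ce^{-\tau\|\omega\|/2}$, and
\begin{equation}\label{eq:fourier}
g_\rho(x)=\int\widehat F(\omega)\,(1+\|x\|^2)^Ne^{i\omega^\top x}\,d\omega .
\end{equation}
The classical formula $\int_\R\operatorname{sech}^2(y)e^{-i\beta y}dy=\pi\beta/\sinh(\pi\beta/2)$ yields
\begin{equation}\label{eq:wave}
e^{i\beta b^\top x}=\frac{\sinh(\pi\beta/2)}{\pi\beta}\int_{-1}^1\partial_s\psi(b^\top x,s)\,e^{-i\beta\operatorname{artanh}s}\,ds .
\end{equation}
Put $U(b,s)=\ip u{\psi(b^\top\cdot,s)}$, $b_0=2\pi/\tau$ and $\Omega=[-b_0,b_0]^d\times[-1,1]$. Given $\omega$, let $\beta=\max\{1,\|\omega\|/b_0\}$. Apply the operator $(1-\beta^{-2}\sum_j\partial_{b_j}^2)^N$ to \eqref{eq:wave}, evaluate at $b=\omega/\beta$, and integrate against $u$. We obtain
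\[
\big|\ip u{(1+\|x\|^2)^Ne^{i\omega^\top x}}\big|\le Ce^{\tau\|\omega\|/4}\|U\|_{C^{2N+1}(\Omega)} .
\]
By \eqref{eq:fourier}, it follows that $Q(u)\le C\|U\|_{C^{2N+1}(\Omega)}$.

The function $U$ is holomorphic and bounded by $C$ in a fixed complex neighborhood of $\Omega$. By Lemma~\ref{lem:facts}(a), it is within $\zeta$ in $C^{2N+1}(\Omega)$ of a polynomial $\widetilde U$ of degree at most $\ell^3$. Markov's inequality gives
\[
Q(u)\le C\ell^{12N+6}\sup_\Omega|\widetilde U|+C\zeta .
\]
It also shows that $|\widetilde U|\ge\frac12\sup_\Omega|\widetilde U|$ on a subset of $\Omega$ of volume at least $c\ell^{-6(d+1)}$. The density of $(b,s)$ is bounded below on $\Omega$, and the claim follows.

\emph{Level $l\ge2$.} Let $f=b^\top\varphi$. The variable $\ip uf$ is centered Gaussian with standard deviation $Q(u)$, so $|\ip uf|\ge Q(u)/2$ with probability at least $0.6$. By \eqref{eq:sup}, with probability at least $1/2$ this holds together with $\|f\|_\infty\le\log\ell$. Fix such a $b$ and put $U(s)=\ip u{\psi(f,s)}$. Since
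\[
\frac12\int_{-\ell^2}^{\ell^2}\tanh(f+c)\,dc=\frac12\log\frac{\cosh(\ell^2+f)}{\cosh(\ell^2-f)}=f+\negl,
\]
we have $Q(u)\le2\ell^2\sup_{[-1,1]}|U|+\negl$.

Moreover, $|\tanh f|\le1-\ell^{-2}$. Hence $U$ is holomorphic and bounded by $6\ell^2$ on the disc $|s|\le1+\ell^{-2}/2$. Its Taylor polynomial of degree $\lfloor\ell^5\rfloor$ is therefore within $\zeta$ of it on $[-1,1]$. By Markov's inequality, $|U|\ge\frac12\sup_{[-1,1]}|U|-2\zeta$ on an interval of length $1/(2\ell^{10})$. Thus $Q(u)\le4\ell^2|U(s)|+\negl$ with total probability at least $1/(8\ell^{10})$.
\end{proof}

We now construct the core of one layer.

\begin{lemma}\label{lem:layer}
Fix an input $(\varphi,Q)$ and numbers $\Gamma,\Lambda$ that are $\poly$, with $\Lambda\ge D\ell^3B_0$. Let $\theta_j=(b_j,c_j)$, $1\le j\le M$, be independent random neurons, and put $P_j=p(b_j^\top\varphi+c_j)\in\cP$. With probability at least $1-e^{-M/(50\Lambda)}$, the following holds. For all $\theta'_j=(b'_j,c'_j)$ with $\sum_j\|\theta'_j-\theta_j\|^2\le\Gamma^2$, there are a set $I\subset\{1,\dots,M\}$ and a matrix $(A_{ij})_{i,j\in I}$ such that:
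\begin{enumerate}
\item[(i)] $M-|I|\le9D\ell^2M/\Lambda$ and $\|A\|_F\le\poly/\sqrt M$;
\item[(ii)] for $i\in I$, we have $\|P_i\|_\infty\le2$ and $\tanh(b_i'^\top\varphi+c'_i)=P_i+\sum_{j\in I}A_{ij}P_j+\negl$;
\item[(iii)] for all $u\in\cU$, we have $Q(u)\le B_0^2\big(\frac1M\sum_{j\in I}\ip u{P_j}^2\big)^{1/2}+\negl$.
\end{enumerate}
\end{lemma}

\begin{proof}
The values of $\varphi$ span a space of dimension at most $D$. After projecting the $b_j$ and $b'_j$ onto it, we may assume that a neuron has at most $D+1$ coordinates. By John's theorem, $\cP$ has a Euclidean norm with $\|\cdot\|_\infty\le|\cdot|\le\sqrt D\,\|\cdot\|_\infty$. We use it to identify $\cP$ with $\R^D$. The map $P(\theta)=p(b^\top\varphi+c)$ is a polynomial of degree at most $k$ in $\theta$ with values in $\cP$.

\emph{Step 1: removing outliers.} Let $E_0=\{\theta:\|b^\top\varphi+c\|_\infty\le2\ell\}$. By \eqref{eq:sup} and the tail bound for $c$, we have $\Prob(E_0^c)\le1/\Lambda$. On $E_0$, \eqref{eq:p} gives $\|P\|_\infty\le2$. Lemma~\ref{lem:trim} provides a set $E\subset E_0$ such that, with $K=\zeta^2\mathrm{Id}+\E[PP^\top\mathbf 1_E]$,
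\begin{equation}\label{eq:lev}
|K^{-1/2}P(\theta)|^2\le\Lambda\ \text{ on }E,\qquad\Prob(E^c)\le\frac{4D\ell^2}{\Lambda}\le\frac1{2B_0}.
\end{equation}

\emph{Step 2: stable neurons.} Put $\beta=32(D+1)^{3/2}k^3\Lambda$. Call $\theta$ \emph{stable} if
\[
\big|K^{-1/2}\big(P(\theta')-P(\theta)\big)\big|\le2\beta\|\theta'-\theta\|\,|K^{-1/2}P(\theta)|\quad\text{whenever }\|\theta'-\theta\|\le1/\beta .
\]
By Lemma~\ref{lem:stable} applied to $K^{-1/2}P$, a random neuron is unstable with probability at most $1/(16\Lambda)$.

\emph{Step 3: the core.} Consider the following three events:
\begin{itemize}
\item at most $M/(8\Lambda)$ of the $\theta_j$ are unstable;
\item at most $8D\ell^2M/\Lambda$ of them lie outside $E$;
\item $\zeta^2\mathrm{Id}+\frac1M\sum_{\theta_j\in E}P_jP_j^\top\succeq K/2$.
\end{itemize}
By the scalar Chernoff bound, the first two fail with probabilities at most $e^{-M/(48\Lambda)}$ and $e^{-M/\Lambda}$. By \eqref{eq:lev} and Lemma~\ref{lem:facts}(c), the third fails with probability at most $De^{-M/(16\Lambda)}$. The sum is at most $e^{-M/(50\Lambda)}$. Assume that all three hold.

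Given the $\theta'_j$, let $I$ consist of those $j$ for which $\theta_j\in E$, $\theta_j$ is stable, and $\|\theta'_j-\theta_j\|\le1/\beta$. The last condition excludes at most $\Gamma^2\beta^2\le M/(8\Lambda)$ indices. This proves the bound on $M-|I|$. We have discarded at most $M/(4\Lambda)$ neurons that lie in $E$, and each of them satisfies $P_jP_j^\top\preceq\Lambda K$. Hence
\begin{equation}\label{eq:core}
S:=\zeta^2\mathrm{Id}+\frac1M\sum_{j\in I}P_jP_j^\top\succeq K/4 .
\end{equation}

\emph{Step 4: the perturbation acts linearly on the core.} For $i\in I$, put $Y_i=P(\theta'_i)-P_i$. By stability, \eqref{eq:lev} and \eqref{eq:core},
\[
|S^{-1/2}Y_i|\le4\beta\sqrt\Lambda\,\|\theta'_i-\theta_i\|.
\]
Expanding $Y_i=SS^{-1}Y_i$ gives
\[
Y_i=\sum_{j\in I}A_{ij}P_j+\zeta^2S^{-1}Y_i,\qquad A_{ij}=\frac1MP_j^\top S^{-1}Y_i .
\]
The last term has norm at most $\zeta|S^{-1/2}Y_i|$, which is negligible. Also $\sum_jA_{ij}^2\le|S^{-1/2}Y_i|^2/M$, so $\|A\|_F\le4\beta\sqrt\Lambda\,\Gamma/\sqrt M$. Finally, $\|b_i'^\top\varphi+c'_i\|_\infty\le2\ell+3\le R^2$, so $P(\theta'_i)$ is within $\zeta$ of $\tanh(b_i'^\top\varphi+c'_i)$. This proves (i) and (ii).

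\emph{Step 5: the core expresses its input.} Each $u\in\cU$ is a functional of norm at most $1$ on $(\cP,|\cdot|)$. By \eqref{eq:lev}, the event in Lemma~\ref{lem:small} meets $E$ in a set of probability at least $1/(2B_0)$. Hence \eqref{eq:core} gives
\[
\zeta^2+\frac1M\sum_{j\in I}\ip u{P_j}^2\ge\frac14\,\E\big[\ip uP^2\mathbf 1_E\big]\ge\frac{(Q(u)-\negl)_+^2}{8B_0^3}.
\]
This implies (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:express}]
Put $\Lambda_l=B_0(D^2\ell^5)^{L+1-l}$. Let $\mathcal N_l$ be a $\zeta$-net, for $\|\cdot\|_\infty$, of the polynomials of degree at most $k^l$ that are bounded by $2$ on $\X$. We may take $|\mathcal N_l|\le(5/\zeta)^D$.

We first define finite sets $\cG_l$ of feature maps. Let $\cG_0$ contain only the map $x\mapsto x$. Let $(b_j,c_j)$ be the initial neurons of layer $l$. For $\varphi\in\cG_{l-1}$, take the tuple $(p(b_j^\top\varphi+c_j))_{j\le M}$ and replace at most $9D\ell^2M/\Lambda_l$ of its entries by elements of $\mathcal N_l$. If all entries of the result are bounded by $2$, divide it by $\sqrt M$ and put it in $\cG_l$. We do this for every $\varphi$ and every possible replacement.

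The set $\cG_l$ depends only on the initialization of the first $l$ layers. Since $\log(1+M|\mathcal N_l|)\le2D\ell^2$,
\[
\log|\cG_{l-1}|\le\sum_{j<l}\frac{18D^2\ell^4M}{\Lambda_j}\le\frac{18LM}{\ell\Lambda_l}\le\frac M{100\Lambda_l}.
\]
Conditionally on the first $l-1$ layers, apply Lemma~\ref{lem:layer} to each $\varphi\in\cG_{l-1}$, with $\Lambda=\Lambda_l$ and a deterministic $\Gamma_l=\poly$ specified below. All these applications succeed, except with probability $\sum_le^{-M/(100\Lambda_l)}\le\delta/3$. Assume that they do, and that the conclusions of Proposition~\ref{prop:reg} hold.

Fix $\|w\|\le R$. We show by induction that there are $\widetilde\varphi^l\in\cG_l$ and matrices $A_l$ such that
\begin{equation}\label{eq:induct}
\varphi^l_w=(\mathrm{Id}+A_l)\widetilde\varphi^l+\negl,\qquad\|A_l\|_F\le\alpha_l/\sqrt M,
\end{equation}
where $\alpha_l=\poly$ is deterministic. For $l=0$, take $A_0=0$ and $\alpha_0=0$.

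Suppose that \eqref{eq:induct} holds for $l-1$, and let $W^l,c^l$ be the parameters of layer $l$ at $w$. Then
\[
f^l_w=W^l(\mathrm{Id}+A_{l-1})\widetilde\varphi^{l-1}+c^l+\negl .
\]
Since $\|W^l\|\le4\sqrt M$, the pair $(W^l(\mathrm{Id}+A_{l-1}),c^l)$ differs from the initial parameters of layer $l$ by at most $\Gamma_l:=R+4\alpha_{l-1}$ in Frobenius norm. We use its rows as the $\theta'_j$ in Lemma~\ref{lem:layer}, with input $\widetilde\varphi^{l-1}$, and obtain $I$ and $A$.

For $j\in I$, put $\widetilde\varphi^l_j=P_j/\sqrt M$. For $j\notin I$, Proposition~\ref{prop:reg}(b) lets us choose $\sqrt M\,\widetilde\varphi^l_j\in\mathcal N_l$ within $\negl$ of the $j$th coordinate of $\tanh f^l_w$. Let $A_l$ be $A$ padded with zeros. By (i) and (ii), $\widetilde\varphi^l\in\cG_l$ and \eqref{eq:induct} holds.

Chaining (iii) over the layers gives $|\ip u{g_\rho}|\le B_0^{2L}\|\ip u{\widetilde\varphi^L}\|+\negl$. Since $\|A_L\|\le\frac12$, we also have $\|\ip u{\widetilde\varphi^L}\|\le2\|\ip u{\varphi^L_w}\|+\negl$. This completes the proof.
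\end{proof}

From now on we fix an initialization for which Proposition~\ref{prop:express} holds.

\subsection{Estimation of the Descent Error}

The next proposition is deterministic. Let $\mu$ be a probability measure on $\X$, and let $g^*\in L^2(\mu)$ satisfy $\|g^*\|_\mu\le3$. Put $\cL(w)=\frac12\|g_w-g^*\|_\mu^2$.

\begin{proposition}\label{prop:descent}
Let $t\le T$ and suppose that $\|g^*-g_\rho\|_\mu^2\le\lambda_t/4$. Let $v_1=0$ and
\[
v_{s+1}=v_s-\eta_s\big(\nabla\cL(v_s)+\lambda_sv_s+e_s\big),\qquad\sum_{s<t}\|e_s\|^2\le1 .
\]
Put $\gamma_s=\|v_{s+1}-v_s\|/\eta_s$. Then $\sum_{s<t}\gamma_s^2\le R^2$, and for all $s\le t$,
\[
\|v_s\|\le R,\qquad\|g_{v_s}-g^*\|_\mu\le Rs^{-1/4}.
\]
\end{proposition}

\begin{proof}
Put $G_s=\nabla\cL(v_s)+\lambda_sv_s$ and $\Psi_s=\cL(v_s)/\lambda_{s-1}+\|v_s\|^2/2$. Suppose that $s<t$ and $\|v_s\|\le R$.

Let $u=g_{v_s}-g^*$ and $J=\int u\,\varphi^L_{v_s}\,d\mu$, and let $a$ be the output layer at $v_s$. Apply Proposition~\ref{prop:express} to a multiple of $u\,d\mu$. Since $\negl\le\sqrt{\lambda_s}/2$, we get
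\[
|\ip u{g^*}_\mu|\le B\|J\|+\sqrt{\lambda_s}\,\|u\|_\mu .
\]
The output block of $G_s$ is $J+\lambda_s(a-a^{(0)})$, so $\lambda_sJ^\top(a-a^{(0)})\le\|J\|\|G_s\|-\|J\|^2$. Using $\|a^{(0)}\|\le B$ and maximizing over $\|J\|$, we obtain
\begin{align*}
\|u\|_\mu^2=J^\top a-\ip u{g^*}_\mu
&\le\frac{\|J\|(\|G_s\|+2B\lambda_s)-\|J\|^2}{\lambda_s}+\sqrt{\lambda_s}\,\|u\|_\mu\\
&\le\frac{\|G_s\|^2}{2\lambda_s}+2B^2\lambda_s+\frac{\lambda_s+\|u\|_\mu^2}2 .
\end{align*}
Therefore
\begin{equation}\label{eq:PL}
\cL(v_s)\le\frac{\|G_s\|^2}{2\lambda_s}+3B^2\lambda_s .
\end{equation}

By Proposition~\ref{prop:reg}(a), $\nabla\cL$ is $5$-Lipschitz on the ball of radius $M^{1/8}$. This ball contains $v_{s+1}$, because $\|v_{s+1}\|\le CR$. Let $F_s=\cL+\frac{\lambda_s}2\|\cdot\|^2$. Since $\eta_s(5+\lambda_s)\le1$, the descent lemma gives
\[
F_s(v_{s+1})\le F_s(v_s)-\frac{\eta_s}2\|G_s\|^2+\frac{\eta_s}2\|e_s\|^2 .
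\]
Divide by $\lambda_s$. The schedule \eqref{eq:schedule} satisfies $\eta_s/\lambda_s=\eta^2$ and $\lambda_s^{-1}-\lambda_{s-1}^{-1}\le\frac35\eta_s$. With \eqref{eq:PL}, we find
\begin{align*}
\Psi_{s+1}&\le\Psi_s+\frac35\eta_s\cL(v_s)-\frac{\eta^2}2\|G_s\|^2+\frac{\eta^2}2\|e_s\|^2\\
&\le\Psi_s-\frac{\eta^2}5\|G_s\|^2+\frac{2B^2}{s+1}+\frac{\eta^2}2\|e_s\|^2 .
\end{align*}
We have $\Psi_1\le C$. Hence, as long as $v_1,\dots,v_s$ lie in the ball of radius $R$,
\[
\Psi_{s+1}+\frac{\eta^2}5\sum_{i\le s}\|G_i\|^2\le CB^2\ell=\frac{CR^2}{\ell}.
\]
This forces $\|v_{s+1}\|\le R$. By induction the bound holds for all $s<t$, and it implies all three claims.
\end{proof}

\subsection{Estimation of the Fluctuation Error}

In this subsection, $\mu=\rho_\X$ and $g^*=g_\rho$. Algorithm~\ref{alg} reads
\[
w_{t+1}=w_t-\eta_t\big(\nabla\cL(w_t)+\lambda_tw_t\big)+\eta_t\xi_t,\qquad
\xi_t=\nabla\cL(w_t)-\big(g_{w_t}(x_t)-y_t\big)\nabla g_{w_t}(x_t),
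\]
where the $\xi_t$ are martingale differences.

We subtract from $w_t$ a process of Ornstein--Uhlenbeck type, as in the analyses of label noise by Blanc et al.\ \cite{blanc} and by Damian, Ma and Lee \cite{damian}. Here each noise increment decays under the Gauss--Newton matrix of the time at which it was created, with a small additional damping $\nu_t$. Put
\[
Z=(RD\ell^2)^3,\qquad\nu_t=\frac{(t+1)^{-1/4}}{Z\ell},
\]
and define recursively
\begin{gather*}
\chi_t=\sum_{s<t}\eta_s\Pi_{s,t}\xi_s,\qquad v_t=w_t-\chi_t,\qquad H_t=\int\nabla g_{v_t}\nabla g_{v_t}^\top\,d\rho_\X,\\
\Pi_{s,t}=\prod_{j=s+1}^{t-1}\big((1-\eta_j\lambda_j-\eta_j\nu_j)\mathrm{Id}-\eta_jH_s\big).
\end{gather*}
Call a time $s$ \emph{regular} if $\|v_s\|\le R$ and $\|\chi_s\|\le Zs^{-1/4}$. Both this property and $H_s$ are determined by the first $s-1$ samples. For $i<t$, put
\[
\chi_{i,t}=\sum_{s\le i,\ s\text{ regular}}\eta_s\Pi_{s,t}\xi_s,\qquad
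\pi_{i,t}=\frac{i+1}t\prod_{j=i+1}^{t-1}(1-\eta_j\nu_j).
\]

\begin{proposition}\label{prop:fluct}
With probability at least $1-\delta/3$ over the samples,
\[
\|\chi_{i,t}\|\le Z(i+1)^{-1/4}\pi_{i,t}\qquad\text{for all }1\le i<t\le T.
\]
\end{proposition}

\begin{proof}
The update of the output layer is linear, and $\|\varphi^L\|\le1$. It gives
\[
\|a^{(s+1)}\|\le(1-\eta_s\lambda_s)\|a^{(s)}\|+\eta_s\lambda_s+\eta_s,
\]
so $\|a^{(s)}\|\le1+\sqrt s$ always. At a regular time $s$, we therefore have
\[
|g_{w_s}(x)-y|\le2+\min\{\sqrt s,\ R+Zs^{-1/4}\}\le3Z^{2/3}.
\]
By Proposition~\ref{prop:reg}(a), it follows that $\|\xi_s\|\le CZ^{2/3}$, and also $\|\nabla g_{w_s}(x)-\nabla g_{v_s}(x)\|^2\le\epsilon^2Z^2s^{-1/2}\le\lambda_s$. By Proposition~\ref{prop:reg}(b), the eigenvalues of $H_s$ beyond the $D$th have a negligible sum. Hence, for $A=\eta_s\Pi_{s,t}$, the expectation given the past satisfies
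\[
\E_s\|A\xi_s\|^2\le CZ^{4/3}\big(\Tr(A^2H_s)+\lambda_s\|A\|^2\big)\le CZ^{4/3}\big(D\|A^2H_s\|+\lambda_s\|A\|^2\big).
\]

Let $s\le i<t$, and let $h\in[0,4]$ be an eigenvalue of $H_s$. The corresponding eigenvalue of $A$ is nonnegative and at most
\[
\eta_s\frac{s+1}{i+1}(1-\eta_ih)^{i-s}\pi_{i,t}\le\eta_i(1-\eta_ih)^{i-s}\pi_{i,t}.
\]
Thus $\|A\|\le\eta_i\pi_{i,t}$ and $\|A^2H_s\|\le\eta_i\pi_{i,t}^2/(i-s+1)$. Since $\eta_i\sum_{s\le i}\lambda_s\le2$, the conditional variances of the terms of $\chi_{i,t}$ sum to at most $CZ^{4/3}D\ell\,\eta_i\pi_{i,t}^2$. Each term has norm at most $CZ^{2/3}\eta_i\pi_{i,t}$.

Lemma~\ref{lem:facts}(d) and a union bound over $(i,t)$ now give
\[
\|\chi_{i,t}\|\le CZ^{2/3}D^{1/2}\ell^{3/2}(i+1)^{-1/4}\pi_{i,t}.
\]
The claim follows from the choice of $Z$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:sgd}, \ref{thm:gd} and~\ref{thm:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
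Assume the conclusions of Propositions~\ref{prop:express} and~\ref{prop:fluct}. Subtracting the recursion for $\chi_t$ from that for $w_t$ shows that $v_t$ obeys the recursion of Proposition~\ref{prop:descent}, with $e_s=e'_s+e''_s$ and
\[
e'_s=\nabla\cL(w_s)-\nabla\cL(v_s)-H_s\chi_s-\nu_s\chi_s,\qquad
e''_s=\sum_{j<s}(H_s-H_j)\,\eta_j\Pi_{j,s}\xi_j .
\]
We prove by induction on $t\le T$ that $\sum_{s<t}\|e_s\|^2\le1$. The case $t=1$ is trivial. Suppose that the claim holds for $t$. Proposition~\ref{prop:descent} gives $\|v_s\|\le R$ for $s\le t$. We have $\chi_1=0$, and $\chi_s=\chi_{s-1,s}$ whenever all times before $s$ are regular. By Proposition~\ref{prop:fluct}, all times $s\le t$ are therefore regular.

For $s\le t$,
\[
e'_s+\nu_s\chi_s=\int(g_{w_s}-g_\rho)(\nabla g_{w_s}-\nabla g_{v_s})\,d\rho_\X+\int\big(g_{w_s}-g_{v_s}-\chi_s^\top\nabla g_{v_s}\big)\nabla g_{v_s}\,d\rho_\X .
\]
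By Propositions~\ref{prop:reg}(a) and~\ref{prop:descent},
\[
\|e'_s\|\le\nu_s\|\chi_s\|+\epsilon\|\chi_s\|\big(Rs^{-1/4}+3\|\chi_s\|\big)\le(\ell^{-1}+4\epsilon Z^2)s^{-1/2}\le2\ell^{-1}s^{-1/2}.
\]
Hence $\sum_{s\le t}\|e'_s\|^2\le4/\ell$.

Summation by parts gives $e''_s=\sum_{i<s}(H_{i+1}-H_i)\chi_{i,s}$. Since $\|H_{i+1}-H_i\|\le4\epsilon\eta_i\gamma_i$, we get
\[
\|e''_s\|\le4\epsilon Z^2\ell\sum_{i<s}\kappa_{si}\gamma_i,\qquad\kappa_{si}=\eta_i\nu_i\pi_{i,s}.
\]
The row sums $\sum_{i<s}\kappa_{si}$ are at most $1$, by telescoping. Since $\eta_i\nu_i(i+1)/s\le2\eta_s\nu_s$ for $i<s$, the column sums satisfy
\[
\sum_{s>i}\kappa_{si}\le2\sum_{s>i}\eta_s\nu_s\prod_{j=i+1}^{s-1}(1-\eta_j\nu_j)\le2 .
\]
Schur's test and Proposition~\ref{prop:descent} give
\[
\sum_{s\le t}\|e''_s\|^2\le32\epsilon^2Z^4\ell^2\sum_{i<t}\gamma_i^2\le32\epsilon^2Z^4\ell^2R^2\le1/\ell .
\]
Thus $\sum_{s\le t}\|e_s\|^2\le10/\ell\le1$, which completes the induction.

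All times $t\le T$ are consequently regular, and Proposition~\ref{prop:descent} applies up to time $T$. By \eqref{eq:decomp},
\[
\|g_{w_t}-g_\rho\|_\rho\le(R+2Z)\,t^{-1/4}.
\]
Since $(R+2Z)^2$ is $\poly$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Take $T=n^2$ and let $\mu$ be the empirical distribution of the inputs. Put $\sigma_i=y_i-g_\rho(x_i)$, so that $|\sigma_i|\le2$. Equip $\R^n$ with the normalized inner product. Let $\Pi$ be the orthogonal projection onto the space of vectors $(h(x_i))_{i\le n}$ with $h\in\cP$.

Condition on the inputs and apply Hoeffding's inequality to each vector of an orthonormal basis of this space. With probability at least $1-\delta/6$, we obtain $\|\Pi\sigma\|_\mu^2\le CD\ell/n$. Set $g^*=g_\rho+\Pi\sigma$, so that $\|g^*\|_\mu\le3$. If $t\le n^2/\ell^q$, then $t^{-1/2}\ge D\ell^2/n$, and hence $\|g^*-g_\rho\|_\mu^2\le t^{-1/2}\le\lambda_t/4$.

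The empirical gradient differs from $\nabla\cL(w)$ by the inner product of $\sigma-\Pi\sigma$ with $\nabla g_w$. By Proposition~\ref{prop:reg}(b), this is negligible when $\|w\|\le R$. Induction on $t$ with Proposition~\ref{prop:descent}, applied to $v_t=w_t$, therefore gives
\[
\|w_t\|\le R,\qquad\|g_{w_t}-g_\rho\|_\mu^2\le CR^2t^{-1/2}.
\]

It remains to pass from $\mu$ to $\rho_\X$. By Proposition~\ref{prop:reg}(b) and Lemma~\ref{lem:facts}(a), $g_{w_t}-g_\rho$ is within $\negl$ of the set $\{h\in\cP:\|h\|_\infty\le2R\}$. This set has a $1/n$-net for $\|\cdot\|_\infty$ with at most $e^{CD\ell}$ elements. By the multiplicative Chernoff bound, with probability at least $1-\delta/6$ every element of the net satisfies
\[
\|h\|_\rho^2\le2\|h\|_\mu^2+CR^2D\ell/n .
\]
It follows that $\|g_{w_t}-g_\rho\|_\rho^2\le CR^2t^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $\varepsilon$ is small. A sigmoidal network with $W$ parameters and $U$ units has pseudo-dimension $O(W^2U^2)$ \cite{km}, \cite[Chapter~14]{ab}. For our networks this is $O(M^6)$. A $[-1,1]$-valued class of pseudo-dimension $V$ has an $\varepsilon$-cover in $L^2$ of any probability measure, with logarithmic size $O(V\log(1/\varepsilon))$ \cite[Chapter~18]{ab}. The targets are bounded by $1$, so we may truncate the networks at $\pm1$. The targets then have a $2\varepsilon$-cover of logarithmic size $O(M^6\log(1/\varepsilon))$.

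On the other hand, the functions $\cos(\pi\sqrt d\,j^\top x)$ with $j\in\{1,\dots,n\}^d$ are orthogonal, with norm $1/\sqrt2$. On the tube they are bounded by $e^{\pi dn/2}$. Hence the targets include an $n^d$-dimensional ball of radius $e^{-C_1n}$, where $C_1$ depends only on $d$. Take $n=\lfloor\log(1/(2\varepsilon))/(2C_1)\rfloor$. By comparing volumes, any $2\varepsilon$-cover of this ball has logarithmic size at least $\frac12n^d\log(1/(2\varepsilon))$. Thus $M^6\ge cn^d$.
\end{proof}

\section{Appendix}\label{sec:app}

The first lemma is a regularized form of the outlier-removal theorem of Dunagan and Vempala \cite{dv}.

\begin{lemma}\label{lem:trim}
Let $X$ be a random vector in $\R^D$ with $|X|\le X_0$ on an event $E_0$, and let $\zeta,\Lambda>0$. There is an event $E\subset E_0$ such that, with $K=\zeta^2\mathrm{Id}+\E[XX^\top\mathbf 1_E]$,
\[
X^\top K^{-1}X\le\Lambda\ \text{ on }E,\qquad\Prob(E_0\setminus E)\le\frac D\Lambda\log\Big(1+\frac{X_0^2}{\zeta^2}\Big).
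\]
\end{lemma}

\begin{proof}
Put $K_j=\zeta^2\mathrm{Id}+\E[XX^\top\mathbf 1_{E_j}]$ and $E_{j+1}=E_j\cap\{X^\top K_j^{-1}X\le\Lambda\}$. By concavity of $\log\det$,
\[
\log\det K_j-\log\det K_{j+1}\ge\Tr\big(K_j^{-1}(K_j-K_{j+1})\big)\ge\Lambda\,\Prob(E_j\setminus E_{j+1}).
\]
Let $E=\bigcap_jE_j$. Summing over $j$ proves the second claim. The first follows because $K_j\to K$.
\end{proof}

The second lemma is a vector-valued form of the strong anti-concentration of polynomials, due for Gaussian variables to Kane \cite{kane} and to Kelley and Meka \cite{kelley}. We allow a dependence on the dimension, which makes the proof short.

\begin{lemma}\label{lem:stable}
Let $P$ be a polynomial map of degree at most $k$ from $\R^n$ to a Euclidean space. Let $\theta$ have independent coordinates with densities bounded by $\frac12$, and let $\beta>0$. With probability at least $1-2n^{3/2}k^3/\beta$,
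\[
|P(\theta')-P(\theta)|\le2\beta\|\theta'-\theta\|\,|P(\theta)|\quad\text{whenever }\|\theta'-\theta\|\le1/\beta .
\]
\end{lemma}

\begin{proof}
Put $\beta_1=\beta/\sqrt n$. Suppose first that $P$ is scalar, and fix all coordinates except the $i$th. If $|\partial_iP|>\beta_1|P|$, then $\theta_i$ is within $k/\beta_1$ of one of at most $k$ complex roots. This has probability at most $k^2/\beta_1$.

For general $P$, let $G$ be an independent standard Gaussian vector. If $X,Y$ are centered and jointly Gaussian with $\operatorname{Var}X>\operatorname{Var}Y$, then $X+Y$ and $X-Y$ are positively correlated, so $\Prob(|X|>|Y|)\ge\frac12$. Apply this to $X=G^\top\partial_iP(\theta)$ and $Y=\beta_1G^\top P(\theta)$, and use the scalar case for $G^\top P$. We obtain
\[
\Prob\big(|\partial_iP(\theta)|>\beta_1|P(\theta)|\big)\le2k^2/\beta_1 .
\]

Now use this bound for each $i\le n$ and each tensor $\nabla^jP$ with $j<k$, in the Hilbert--Schmidt norm. With the stated probability, $|\nabla^jP(\theta)|\le\beta^j|P(\theta)|$ for all $j$. Taylor's formula and the inequality $e^x-1\le2x$ on $[0,1]$ finish the proof.
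\end{proof}

The last lemma collects the published results used above.

\begin{lemma}\label{lem:facts}
\begin{enumerate}
\item[(a)] (Bernstein; see \cite{tref1,tref2}.) If $F$ is holomorphic with $|F|\le1$ on $|\operatorname{Im}z|\le h$, then some polynomial of degree at most $n$ is within $2h^{-1}(1+h)^{-n}$ of $F$ on $[-1,1]$. If $F$ is holomorphic with $|F|\le1$ on a complex neighborhood of a box $\Omega$, then some polynomial of degree at most $n$ is within $Ce^{-cn}$ of $F$ in $C^j(\Omega)$. Here $C,c$ depend only on $\Omega$, the neighborhood and $j$.
\item[(b)] (Markov; Kellogg \cite{kellogg}.) A real polynomial $f$ of degree $n$ satisfies $\sup\|\nabla f\|\le n^2\sup|f|$ on the Euclidean unit ball of any dimension. On a box, the one-dimensional inequality applies in each coordinate.
\item[(c)] (Matrix Chernoff bound \cite{tropp}.) Let $X_1,\dots,X_M$ be i.i.d.\ positive semidefinite $D\times D$ matrices with mean $\mathrm{Id}$ and norm at most $b$. Then $\frac1M\sum_jX_j\succeq\frac12\mathrm{Id}$ with probability at least $1-De^{-M/(8b)}$.
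\item[(d)] (Pinelis \cite{pinelis}; see also \cite{tarres}.) Let $d_s$ be finitely many martingale differences in a Hilbert space, with $\|d_s\|\le b$ and $\sum_s\E_s\|d_s\|^2\le v$ almost surely. Then $\|\sum_sd_s\|\le2(b/3+\sqrt v)\log(2/\delta)$ with probability at least $1-\delta$.
\end{enumerate}
\end{lemma}

\end{document}
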